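# Nonlinear Capacity: A Fourth-Moment Law for Linear Bottlenecks

Claude

*Autonomous unpublished manuscript*

## Abstract

From $d$ linear measurements of $n$ independent unit-variance features, a linear decoder recovers at most $d$ units of variance. A nonlinear decoder can sometimes recover all $n$. Basu Roy Chowdhury and Weiner proved that it recovers only $O(d)$ when the feature law is smooth and strongly log-concave, and left open the extension to other laws. We prove the $O(d)$ bound for every law with a nonzero absolutely continuous part and a finite fourth moment. On any linear mixture of such features, PCA with $O(d)$ components is therefore as accurate as the best autoencoder with a $d$-dimensional linear encoder. For laws that dominate a multiple of a Gaussian, we determine the recoverable variance up to constants once $d\gtrsim\log(n/d)$. For these laws the $O(d)$ bound holds if and only if $\mathbb P(|X|>u)=O(u^{-4}\log u)$. With adaptive measurements, it holds if and only if $\mathbb P(|X|>u)=O(u^{-4})$.

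## 1 Introduction

Models of superposition write many features into a few dimensions with a linear map and read them out nonlinearly [5]. Compressed sensing does the same. A basic question is how much the nonlinear readout can add when the encoder is chosen as well as possible.

Let $x\in\mathbb R^n$ have independent coordinates with a common centered law $\mu$, and let $X\sim\mu$. The variance is $1$ unless stated otherwise. For $1\le d\le n$, define the **nonlinear capacity**

$$G(n,d)=\sup_{W\in\mathbb R^{d\times n}}\ \sup_f\ \Big(\mathbb E\|x\|^2-\mathbb E\|x-f(Wx)\|^2\Big)=\sup_W\ \mathbb E\big\|\mathbb E[x\mid Wx]\big\|^2,$$

where $f$ ranges over all Borel maps. Linear decoders achieve exactly $d$, so $G\ge d$. Two mechanisms can do far better:

- **Precision.** If the features are discrete, one real number can encode all of them.
- **Spikes.** If the features are heavy-tailed, a few large ones can be located through the interference of the rest.

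Basu Roy Chowdhury and Weiner [2] proved $G=O(d)$ for densities $e^{-v}$ with $v''$ bounded above and below by positive constants, and for sparsified versions of these. Their second open problem is to extend this bound beyond strong log-concavity. Their hypothesis excludes the Laplace law, multimodal laws, and the uniform amplitudes of the original toy model [5].

**We make three contributions.**

- We prove $G=O(d)$ for every nonsingular law with a finite fourth moment. The bound fails for every purely atomic law, and the exponent four cannot be lowered.
- For laws with a Gaussian component, we find the order of $G$ and a necessary and sufficient condition for $G=O(d)$.
- We find the corresponding condition for adaptive encoders. It differs by exactly one logarithm.

Earlier work is discussed in Appendix E.

## 2 Motivating a Per-Feature Budget

Let $w_i$ be the columns of $W$. The recovered variance is $\sum_i g_i$, where

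$$g_i=\mathbb E\big(\mathbb E[x_i\mid Wx]\big)^2 .$$

**2.1. Gaussian Features**

For Gaussian $x$, the conditional mean is the projection of $x$ onto the row space of $W$. Hence $g_i$ equals the leverage score $w_i^\top(WW^\top)^+w_i$, and these scores sum to $\operatorname{rank}W$. The features share a budget of $d$, however many there are. Scherlis et al. [12] give such a budget for fractional dimensionality, a linear measure of interference. Ivanov et al. [10] derive it by bounding each feature's share by its leverage score. We need a comparison of this kind that holds for every decoder.

**2.2. Exceeding the Budget**

If $\mu$ is purely atomic, then $x$ takes countably many values. Any measurement vector outside a countable union of hyperplanes separates them, so $G(n,1)=n$.

For spikes, define the tail variance

$$T(t)=\mathbb E[X^2;\,X^2\ge t].$$

Heuristically, storing $L$ features per dimension creates interference of variance about $L$. Features with $X^2\gg L$ stand out, which suggests a gain of about $L\,T(L)$ per dimension. This is at most $\mathbb EX^4$. The theorems below make this calculation rigorous and supply its logarithmic correction.

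## 3 Tools for Arbitrary Encoders

The four lemmas in this section hold for every $W\in\mathbb R^{d\times n}$. They are proved in Appendix A. Throughout, $c$ and $C$ denote positive constants that depend only on their subscripts.

**Leverage Budget:** For $S\subseteq[n]$, let $F_S=\sum_{j\in S}w_jw_j^\top$. Set

$$\tau_i(S)=w_i^\top F_{S\setminus\{i\}}^+w_i$$

if $w_i\in\operatorname{Im}F_{S\setminus\{i\}}$, and $\tau_i(S)=\infty$ otherwise. This is the signal-to-noise ratio of feature $i$ against the other features in $S$.

**Lemma 3.1.** For every $S$, $\ \sum_{i\in S}\min\{1,\tau_i(S)\}\le2d$. If $S$ contains each index independently with probability $\rho$, then $\sum_{i=1}^n\mathbb E\min\{1,\tau_i(S)\}\le 2d/\rho$.

**Information Budget:** Call $\mu$ *nonsingular* if its absolutely continuous part is nonzero. Then $\mu\ge\rho\kappa$ as measures, for some $\rho>0$ and some uniform law $\kappa$ on a bounded set of positive Lebesgue measure. This set need not contain an interval, so we use entropy, which requires no smoothness. For $U\sim\kappa$, let $D=\frac12\ln(2\pi e\operatorname{Var}U)-h(U)$, where $h$ is differential entropy.

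**Lemma 3.2.** If $U_1,\dots,U_n$ are independent with law $\kappa$, then

$$\sum_i\min\Big\{1,\ I\Big(U_i;\sum_jU_jw_j\Big)\Big\}\le(4+2D)\,d .$$

**Shift Budget:** Let $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. Recall that $H$ is a metric, that $H^2$ is jointly convex, and that $H^2\le\min\{2,\mathrm{KL}\}$. Let $P_{i,t}$ be the law of $tw_i+\sum_{j\ne i}x_jw_j$, and put

$$\delta_i(t)=H(P_{i,t},P_{i,0}).$$

By translation invariance, $H(P_{i,t},P_{i,t'})=\delta_i(t-t')$. Hence $\delta_i$ is even and subadditive, and control of typical shifts extends to all shifts.

**Lemma 3.3.** If $\mu\ge\rho\kappa$, there are numbers $\varepsilon_i$ with $\sum_i\varepsilon_i\le C_\kappa d/\rho$ such that $\delta_i(t)^2\le\varepsilon_i(1+t^2)$ for all $t$. Translating $\kappa$ does not change $C_\kappa$.

The last lemma removes the decoder from the problem.

**Lemma 3.4.** Let $\mu$ be centered with finite variance, and let $X,X'\sim\mu$ be independent. Then $g_i\le4\,\mathbb E\big[X^2\delta_i(X-X')^2\big]$.

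## 4 Solving the Decoding Problem

### 4.1 Four Moments Give Linear Capacity

**Theorem 1 (Fourth-Moment Law).** Let $\mu$ be centered with variance $\sigma^2$, and suppose $\mu\ge\rho\kappa$. Then

$$G(n,d)\le C_\kappa\,\mathbb E\Big[X^2\min\Big\{n,\ \frac d\rho\,(1+\sigma^2+X^2)\Big\}\Big].\tag{4.1}$$

In particular, if $\mu$ is nonsingular and $\mathbb EX^4<\infty$, then $G(n,d)\le C_\mu d$ for all $n$ and $d$.

*Proof.* Fix $W$. Lemma 3.3 and $\delta_i^2\le2$ give

$$\sum_i\delta_i(X-X')^2\le C_\kappa\min\Big\{n,\ \frac d\rho\,(1+X^2+X'^2)\Big\}.$$

Multiply by $4X^2$, take expectations, and apply Lemma 3.4. The minimum is concave in $X'^2$, so Jensen's inequality replaces $X'^2$ by $\sigma^2$. ∎

All moments are finite in the setting of [2]. For such laws without a singular continuous part, Theorem 1 and Section 2.2 give a complete answer: $G=O(d)$ *if and only if the law is not purely atomic.*

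The constant is also uniform in the sparsity, even for amplitudes with nonzero mean, such as the uniform amplitudes on $[0,1]$ of [5]. All corollaries are proved in Appendix D.

**Corollary 2 (Superposition).** Let $x_i=b_i\xi_i$, where $b_i\sim\mathrm{Bernoulli}(p)$, $\xi_i\sim\nu$, and all variables are independent. Suppose $\nu$ is nonsingular with a finite fourth moment. Then for all $n$, $p$, $W\in\mathbb R^{d\times n}$ and $f$,

$$\mathbb E\|x-f(Wx)\|^2\ge n\operatorname{Var}(x_1)-C_\nu d .$$

**Corollary 3 (Comparison with PCA).** Let $\mu$ be nonsingular with a finite fourth moment. Let $z=Mx$ for an arbitrary matrix $M$, and let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\operatorname{Cov}z$. For every $W$ with $d$ rows and every $f$,

$$\mathbb E\|z-f(Wz)\|^2\ge\sum_{j>\lceil C_\mu d\rceil}\lambda_j .$$

The right side is the error of PCA with $\lceil C_\mu d\rceil$ components.

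### 4.2 Exact Thresholds

Say that $\mu$ has a *Gaussian component* if $\mu\ge\rho\,\mathcal N(0,s^2)$ for some $\rho,s>0$. Examples include the Laplace, logistic and Student laws, Gaussian mixtures, and their sparsified versions. Put $R=n/d$ and

$$\Psi(R)=1+\sup_{0\le t\le R\ln R}\frac{t\,T(t)}{\ln(e+t)},\qquad \Phi(R)=1+\sup_{0\le t\le R}t\,T(t).$$

Below, $C_0$ is an absolute constant. The upper bounds are proved in Appendix B and the lower bounds in Appendix C.

**Theorem 4 (Fixed Encoders).** If $\mu$ has a Gaussian component, then $G(n,d)\le C_\mu\,d\,\Psi(R)$. For every $\mu$, if $d\ge C_0\ln R$, then $G(n,d)\ge c\,d\,\Psi(R)$.

An *adaptive* encoder chooses each row of $W$ as a Borel function of the earlier measurements. Let $G^{\rm ad}\ge G$ be the corresponding capacity.

**Theorem 5 (Adaptive Encoders).** If $\mu$ has a Gaussian component, then $G^{\rm ad}(n,d)\le C_\mu\,d\,\Phi(R)$. For every $\mu$ with $\mathbb E[X^2\ln(1+X^2)]<\infty$, if $d\ge C_0\ln R$, then $G^{\rm ad}(n,d)\ge c_\mu\,d\,\Phi(R)$.

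**Corollary 6 (Criteria for Linear Capacity).** Let $\mu$ have a Gaussian component. Then, as $u\to\infty$,

$$\sup_{n,d}\frac{G(n,d)}d<\infty\iff\mathbb P(|X|>u)=O(u^{-4}\ln u),$$

$$\sup_{n,d}\frac{G^{\rm ad}(n,d)}d<\infty\iff\mathbb P(|X|>u)=O(u^{-4}).$$

Both forward implications hold for every $\mu$.

For example, a Student law with $\alpha>2$ degrees of freedom has $T(t)\asymp t^{1-\alpha/2}$ for $t\ge1$. For $R\ge2$ and $d\ge C_0\ln R$, the capacities have the following orders.

| | $G/d$ | $G^{\rm ad}/d$ |
|---|---|---|
| $\alpha\ge4$ | $1$ | $1$ |
| $2<\alpha<4$ | $R^{2-\alpha/2}(\ln R)^{1-\alpha/2}$ | $R^{2-\alpha/2}$ |

## 5 Limitations and Conclusion

For independent features with a nonsingular law and four moments, an unrestricted decoder is worth at most a constant factor in width. The constant depends on the law and can be large. For features active with probability $p$, the factor in our bound is of order $1/p$.

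Three cases remain open. We do not classify singular laws that have a continuous part. For nonsingular laws without a Gaussian component, we give no adaptive upper bound, and a logarithmic gap separates our sufficient condition from our necessary one. Finally, we allow dependence only through linear mixing, whereas [2] also treats dependent amplitudes under its curvature hypothesis.

## 6 Impact Statement

These are mathematical limits on compression. They involve no data or deployed system, and we foresee no direct societal risk.

# Appendix

## A The Budgets

We use a standard splitting of measures. If $\mu\ge\rho\kappa$, generate $x$ by placing each index in a set $S$ independently with probability $\rho$. Draw $x_j$ from $\kappa$ for $j\in S$, and from the normalized remainder $\mu-\rho\kappa$ otherwise.

**Proof of Lemma 3.1.** For $i\in S$, the Sherman–Morrison formula gives $w_i^\top F_S^+w_i=\tau_i/(1+\tau_i)$, with value $1$ when $\tau_i=\infty$. These numbers sum to $\operatorname{tr}(F_S^+F_S)\le d$. Since $\min\{1,\tau\}\le2\tau/(1+\tau)$, the first claim follows. For the second, take expectations and note that $\tau_i(S)$ is independent of the event $i\in S$. ∎

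**Proof of Lemma 3.2.** We use the inequality of Zamir and Feder [14]. If $U_1,\dots,U_k$ are i.i.d. with finite entropy and $B\in\mathbb R^{r\times k}$ has rank $r$, it states that

$$h\big(B(U_1,\dots,U_k)^\top\big)\ge r\,h(U_1)+\tfrac12\ln\det BB^\top .$$

Write $Y_S=\sum_{j\in S}U_jw_j$ and $I_i=I(U_i;Y_{[n]})$. Fix $S$, and let $A=\{i\notin S:\tau_i(S)\le1\}$. The columns indexed by $A\cup S$ lie in $\operatorname{Im}F_S$, which has dimension $r\le d$. Take entropies and determinants in this space. If $r=0$, the bounds below are trivial.

Independence of the $U_i$ and data processing give

$$\sum_{i\in A}I_i\le I(U_A;Y_{[n]})\le I(U_A;Y_{A\cup S})=h(Y_{A\cup S})-h(Y_S).$$

Bound the first entropy above by that of a Gaussian with the same covariance. Bound the second below by the Zamir–Feder inequality. Since $\ln\det(I+\Delta)\le\operatorname{tr}\Delta$ for $\Delta\succeq0$,

$$\sum_{i\in A}I_i\le rD+\frac12\ln\frac{\det(F_S+F_A)}{\det F_S}\le dD+\frac12\sum_{i\in A}\tau_i(S).$$

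Every index outside $A\cup S$ has $\tau_i(S)>1$. Therefore

$$\sum_{i\notin S}\min\{1,I_i\}\le dD+\sum_{i\notin S}\min\{1,\tau_i(S)\}.$$

Average over a uniformly random $S\subseteq[n]$. The left side becomes $\frac12\sum_i\min\{1,I_i\}$. By Lemma 3.1, the last sum has mean at most $\frac12\cdot4d$. ∎

**Proof of Lemma 3.3.** Let $U,U'\sim\kappa$ be independent, and set $e_i=\mathbb E\,\delta_i(U-U')^2$. For a set $S$, let $Q_t$ be the law of $tw_i+Y_{S\setminus\{i\}}$, and set $e_i(S)=\mathbb E\,H^2(Q_U,Q_{U'})$.

In the splitting of $x$, condition on $S\setminus\{i\}$ and on the coordinates outside $S\cup\{i\}$. Joint convexity and translation invariance give $e_i\le\mathbb E_S\,e_i(S)$. With $Q=\mathbb E\,Q_U$, the triangle inequality gives

$$e_i(S)\le4\,\mathbb E\,H^2(Q_U,Q)\le4\,I(U_i;Y_{S\cup\{i\}}).$$

Also $e_i(S)\le2$. Lemma 3.2, applied to the columns in $S$, yields $\sum_{i\in S}e_i(S)\le4(4+2D)d$. Since $e_i(S)$ is independent of the event $i\in S$,

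$$\sum_ie_i\le4(4+2D)\,d/\rho .$$

We finish with a Steinhaus-type argument. The density of $U-U'$ is a convolution of two $L^2$ functions, so it is continuous. It is positive at $0$, and hence at least $a$ on $[-2b,2b]$ for some $a,b>0$ depending only on $\kappa$. Thus $\int_{-2b}^{2b}\delta_i\le\sqrt{e_i}/a$. For $|t|\le b$, subadditivity gives

$$\delta_i(t)\le\frac1{2b}\int_{-b}^b\big(\delta_i(u)+\delta_i(t-u)\big)\,du\le\frac{\sqrt{e_i}}{ab}.$$

Using subadditivity again, $\delta_i(t)\le(1+|t|/b)\sqrt{e_i}/(ab)$ for all $t$. Take $\varepsilon_i=C_\kappa e_i$. None of $a,b,D$ changes when $\kappa$ is translated. ∎

**Proof of Lemma 3.4.** Let $P$ be the law of $Wx$, and let $f(y)=\mathbb E[x_i\mid Wx=y]$. Let $q$ and $\pi$ be the densities of the law of $(x_i,Wx)$ and of $\mu\otimes P$, with respect to their sum. Since $\mu$ is centered,

$$g_i=\int t\,f(y)\,(\sqrt q-\sqrt\pi)(\sqrt q+\sqrt\pi).$$

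The two laws have the same marginals. Hence

$$\int f^2(\sqrt q+\sqrt\pi)^2\le4g_i,\qquad\int t^2(\sqrt q-\sqrt\pi)^2=\mathbb E\big[X^2H^2(P_{i,X},P)\big].$$

By Cauchy–Schwarz, $g_i\le4\,\mathbb E[X^2H^2(P_{i,X},P)]$. Since $P=\mathbb E\,P_{i,X'}$, convexity of $H^2$ finishes the proof. ∎

## B Upper Bounds with a Gaussian Component

### B.1 Reduction to One Feature

Let $Z_u=x_iu+\beta_u$ for $u\ge0$, where $\beta$ is an independent Brownian motion. Enlarge the filtration of $Z$ by auxiliary randomness independent of $(x_i,\beta)$. Write $\mathbb P_t$ and $\mathbb E_t$ for the experiment with $x_i=t$. At a bounded stopping time $u$, the likelihood ratio of $\mathbb P_t$ to $\mathbb P_0$ is $\exp(tZ_u-t^2u/2)$.

**Lemma B.1.** Let $\mu\ge\rho\,\mathcal N(0,s^2)$, and fix an adaptive encoder. For each $i$, the measurements can be simulated, jointly with $x_i$, by observing $Z$ up to a stopping time $\theta_i\in[0,\infty]$. These times satisfy

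$$\sum_i\mathbb E_0\min\{1,\theta_i\}\le C_\mu d .$$

For a fixed encoder, $\theta_i$ is independent of $(x_i,\beta)$.

*Proof.* Use the splitting with $\mathcal N(0,s^2)$ in place of $\kappa$. Include $S\setminus\{i\}$ and the coordinates outside $S\cup\{i\}$ in the auxiliary randomness. After removing known terms, the $k$th measurement is $\alpha_kx_i+\langle b_k,z\rangle$, where $z\sim\mathcal N(0,s^2I)$ lists the coordinates in $S\setminus\{i\}$.

Subtract a combination of earlier rows from row $k$, so that $b_k$ is orthogonal to $b_1,\dots,b_{k-1}$. These invertible row operations change neither the information nor $\tau_i(S)$. For the realized matrix, we then have

$$\tau_i(S)=\sum_k\alpha_k^2/\|b_k\|^2,\qquad\text{with }0/0=0.$$

Given $x_i$ and the past, $\langle b_k,z\rangle\sim\mathcal N(0,s^2\|b_k\|^2)$.

To simulate step $k$, observe $Z$ for a further time $\Delta_k=\alpha_k^2/(s^2\|b_k\|^2)$ and multiply its increment by $\alpha_k/\Delta_k$. If $\Delta_k=0$, use auxiliary noise instead. If $\Delta_k=\infty$, the path reveals $x_i$, and all remaining steps can be simulated. The total time is $\theta_i=\tau_i(S)/s^2$.

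Let $\mathbb E_*$ denote the experiment with $x_i\sim\mathcal N(0,s^2)$. It is the original experiment conditioned on $i\in S$. The first part of Lemma 3.1 holds for every realized matrix, so

$$\rho\sum_i\mathbb E_*\min\{1,s^2\theta_i\}\le2d .$$

At $u=\min\{\theta_i,s^{-2}\}$, the likelihood ratio of $\mathbb P_*$ to $\mathbb P_0$ is

$$(1+s^2u)^{-1/2}\exp\frac{s^2Z_u^2}{2(1+s^2u)}\ge2^{-1/2}.$$

Hence $\mathbb E_0\min\{1,s^2\theta_i\}\le\sqrt2\,\mathbb E_*\min\{1,s^2\theta_i\}$, which gives the bound. For a fixed encoder, $\theta_i$ depends only on $S\setminus\{i\}$. ∎

Below, write $\Lambda_t=\exp(tZ_\theta-t^2\theta/2)$. By Jensen's inequality,

$$\int\Lambda_t\,d\mu(t)\ge e^{-\theta/2}.\tag{B.1}$$

### B.2 Fixed Encoders

For deterministic $\theta$, the statistic $Z_\theta$ is sufficient. Let $\gamma(\theta)=\mathbb E(\mathbb E[X\mid Z_\theta])^2$, with $\gamma(\infty)=1$. This function is nondecreasing and at most $1$.

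Let $\theta=1/L$ with $e^2\le L\le R$. For a bounded function $\varphi$ of bounded support, Bayes' rule, (B.1) and $\mathbb E_0\Lambda_t\Lambda_{t'}=e^{\theta tt'}$ give

$$\mathbb E\big(\mathbb E[\varphi(X)\mid Z_\theta]\big)^2=\mathbb E_0\frac{(\int\varphi(t)\Lambda_t\,d\mu)^2}{\int\Lambda_t\,d\mu}\le\sqrt e\ \mathbb E\big[\varphi(X)\varphi(X')e^{\theta XX'}\big].$$

Put $L'=\frac12L\ln L\ge L$, and split $X$ into three parts.

- For $\varphi(X)=X\mathbf 1\{X^2<L\}$, centering gives $|\mathbb E\varphi|\le L^{-1/2}$. Since $|e^a-1|\le2|a|$ for $a\le1$, the last expectation is at most $3/L$.
- For $\varphi(X)=X\mathbf 1\{L\le X^2<L'\}$, it is at most $(\mathbb E|\varphi|)^2e^{\theta L'}\le T(L)/\sqrt L$.
- The remaining part has second moment $T(L')$.

Since $L\le L'\le R\ln R$, the definition of $\Psi$ gives

$$\gamma(1/L)\le C\Big(\frac1L+\frac{T(L)}{\sqrt L}+T(L')\Big)\le\frac{C\,\Psi(R)}L .$$

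Use $\gamma\le1$ for $\theta>e^{-2}$ and monotonicity for $\theta<1/R$. Then for all $\theta$,

$$\gamma(\theta)\le C\,\Psi(R)\big(\min\{1,\theta\}+1/R\big).$$

By Lemma B.1, $\sum_ig_i\le\sum_i\mathbb E\gamma(\theta_i)\le C_\mu d\,\Psi(R)$. This is the upper bound in Theorem 4. ∎

### B.3 Adaptive Encoders

Now $\theta=\theta_i$ is a stopping time. Let $\mathcal F$ be the information at time $\theta$. Define

$$\zeta_u=\max\Big\{\sqrt u,\ \sup_{v\le u}|Z_v|\Big\},\qquad\zeta=\zeta_\theta,\qquad\bar t=\max\{1,|t|\}.$$

Split $X=x_i$ according to whether $\bar X\zeta\ge1$.

*The part with $\bar X\zeta\ge1$.* The process $\zeta_u$ is continuous and reaches $1/\bar t$ by time $1$. When it first does so, the likelihood ratio of $\mathbb P_t$ to $\mathbb P_0$ is at most $e$. Hence $\mathbb P_t(\bar t\zeta\ge1)\le e\,\mathbb P_0(\bar t\zeta\ge1)$, and

$$\mathbb E[X^2;\bar X\zeta\ge1]\le e\,\mathbb P_0(\zeta\ge1)+e\,\mathbb E_0[T(\zeta^{-2});\zeta<1].$$

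By the definition of $\Phi$ and monotonicity of $T$, we have $T(\zeta^{-2})\le\Phi(R)(\zeta^2+1/R)$.

*The part with $\bar X\zeta<1$.* Its conditional mean given $\mathcal F$ vanishes when $\zeta\ge1$. Otherwise $\theta<1$, and the conditional mean is $N/\int\Lambda_t\,d\mu$, where

$$N=\int_{|t|\zeta<1}t\,\Lambda_t\,d\mu(t).$$

On this range $|\Lambda_t-1|\le3|t|\zeta$. Centering gives $|\int_{|t|\zeta<1}t\,d\mu|\le\zeta$. Thus $|N|\le4\zeta$. By (B.1), the conditional mean has second moment at most $16\sqrt e\ \mathbb E_0[\zeta^2;\zeta<1]$.

Combining the two parts,

$$g_i\le C\,\Phi(R)\big(\mathbb E_0\min\{1,\zeta^2\}+1/R\big).$$

By Doob's inequality, $\mathbb E_0\min\{1,\zeta^2\}\le\mathbb E_0\zeta_{\min\{1,\theta\}}^2\le5\,\mathbb E_0\min\{1,\theta\}$. Summing over $i$ with Lemma B.1 proves the upper bound in Theorem 5. ∎

## C Lower Bounds

Random encoders are allowed here, since some realization does at least as well as the average. We use $\mathbb P(\chi_k^2\ge2k)\le e^{-k/16}$ and $\mathbb P(\chi^2_k\le k/2)\le e^{-k/16}$.

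### C.1 Thresholding

**Lemma C.1.** Let $L\ge2$, $m\ge64\ln L$ and $N\le Lm$. Let $A\in\mathbb R^{m\times N}$ be standard Gaussian. There is an estimator $\hat v$, computed from $(A,Av)$, such that for every $v\in\mathbb R^N$,

$$\mathbb E\big[\|v\|^2-\|v-\hat v\|^2\big]\ge\frac1{16}\sum_iv_i^2\,\mathbf 1\Big\{v_i^2\ge\frac{256\ln L}m\|v\|^2\Big\}-\frac{C\|v\|^2}L .$$

*Proof.* Put $y=Av$, and output $0$ if $y=0$. Otherwise let $r=\|y\|/\|v\|$, so that $r^2\sim\chi_m^2$. Regressing the column $a_i$ on $y$ gives

$$\langle a_i,y\rangle/\|y\|=u_i+\xi_i,\qquad u_i=rv_i/\|v\|,$$

where $\xi_i$ is a centered Gaussian of variance at most $1$, independent of $r$.

With $\lambda^2=8\ln L$, let $\eta_i=\operatorname{sign}(u_i+\xi_i)(|u_i+\xi_i|-\lambda)_+$ be the soft threshold [4]. Set $\hat v_i=\|y\|\eta_i/(2m)$. Then

$$2v_i\hat v_i-\hat v_i^2=\frac{\|v\|^2}m\Big(u_i\eta_i-\frac{r^2}{4m}\eta_i^2\Big).\tag{C.1}$$

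Let $E_i$ be the event that $m/2\le r^2\le2m$ and $|\xi_i|\le\lambda$. Its complement has probability at most $4L^{-4}\le\frac14$.

On $E_i$, we have $u_i\eta_i\ge0$ and $|u_i|-2\lambda\le|\eta_i|\le|u_i|$. So the bracket in (C.1) is at least $u_i\eta_i/2\ge0$. If the indicator in the statement equals $1$, then also $|u_i|\ge4\lambda$, and (C.1) is at least $v_i^2/8$.

Off $E_i$, (C.1) is at least $-v_i^2-2\hat v_i^2$. Since $|\hat v_i|\le(|v_i|r^2+\|v\|r|\xi_i|)/(2m)$, this lower bound has $L^2$ norm at most $C(v_i^2+\|v\|^2/m)$. By Cauchy–Schwarz, the total loss from these events is at most $CL^{-2}(1+N/m)\|v\|^2\le C\|v\|^2/L$. ∎

### C.2 Fixed Encoders

Since $G\ge d$, it suffices to show $G\ge c\,d\,tT(t)/\ln t$ for $t_0\le t\le R\ln R$, where $t_0$ is a large absolute constant.

Put $L=\lfloor t/(1024\ln t)\rfloor$. Then $2\le L\le R$ and $1024L\ln L\le t$. For $C_0\ge512$ we also have $d\ge512\ln L$. Apply Lemma C.1 with $m=d$ to the vector $v$ of the first $N=Ld$ features, and estimate the other features by $0$.

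The indicator for $i$ equals $1$ whenever $v_i^2\ge t$ and $\sum_{j\ne i}v_j^2\le2N$. The second event is independent of $v_i$ and has probability at least $\frac12$. Therefore

$$G\ge\tfrac1{32}\,dL\,T(t)-Cd .$$

Together with $G\ge d$, this gives $G\ge c\,dL\,T(t)$ and completes Theorem 4. ∎

### C.3 Adaptive Encoders

It suffices to show $G^{\rm ad}\ge c_\mu d\,tT(t)$ for $t_0\le t\le R$. Put $L=\lfloor t/16\rfloor$ and $m=\lceil512\ln L\rceil$. For $C_0$ large, $2m\le d/2$.

Process a block $v$ of $L$ features as follows. Take up to $m$ independent Gaussian measurements of it. As soon as the average of their squares falls below $t/4$, stop and output $0$. If the block survives all $m$ steps, take $m$ fresh measurements and apply Lemma C.1.

*Cost.* If $\|v\|^2\le2L\le t/8$, the block survives $k$ steps with probability at most $e^{-k/16}$. Its expected cost is then $O(1)$. Truncation at $X^2=L$ and Chebyshev's inequality give

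$$\mathbb P(\|v\|^2>2L)\le\mathbb E\big[X^2\min\{1,X^2/L\}\big]\le\frac{\mathbb E[X^2\ln(1+X^2)]}{\ln(1+L)}.$$

The cost never exceeds $2m$. So the expected cost of a block is at most a constant $K=K_\mu\ge1$.

*Gain.* A random walk with increments $\chi_1^2-\frac14$ has positive drift, so it stays nonnegative forever with some probability $p_0>0$. A block with $\|v\|^2\ge t$ thus survives with probability at least $p_0$. The indicator in Lemma C.1 equals $1$ if $v_i^2\ge t$ and $\sum_{j\ne i}v_j^2\le2L$. Hence the expected gain from a block is at least

$$a=\tfrac{p_0}{32}L\,T(t)-C .$$

If $a\le0$, then $tT(t)=O(1)$, and $G^{\rm ad}\ge d$ suffices.

Otherwise take $J=\lceil d/(4K)\rceil$ disjoint blocks, which fit because $JL\le dR=n$. Process them in order, starting a block only if at most $d/2$ measurements have been used. The total never exceeds $d$. By Markov's inequality, each block is started with probability at least $\frac12$. This event is independent of the block's own contents and measurements, so $G^{\rm ad}\ge Ja/2$. Together with $G^{\rm ad}\ge d$, this completes Theorem 5. ∎

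## D Proofs of the Corollaries

**Corollary 2.** Assume $p>0$, and choose $\rho,\kappa$ with $\nu\ge\rho\kappa$. The law of $X=x_1-\mathbb Ex_1$ dominates $p\rho$ times a translate of $\kappa$. Moreover, $\sigma^2\le p\,\mathbb E\xi_1^2$ and $\sigma^4\le\mathbb EX^4\le16p\,\mathbb E\xi_1^4$. In (4.1), these factors of $p$ cancel the factor $1/(p\rho)$ up to a constant. ∎

**Corollary 3.** Let $\Sigma=\operatorname{Cov}(\mathbb E[x\mid WMx])$. Then $0\preceq\Sigma\preceq I$, and Theorem 1 gives $\operatorname{tr}\Sigma\le C_\mu d$. The optimal decoder has error $\operatorname{tr}(M^\top M)-\operatorname{tr}(M^\top M\Sigma)$. By Ky Fan's principle, the second trace is at most the sum of the $\lceil C_\mu d\rceil$ largest eigenvalues of $M^\top M$. ∎

**Corollary 6.** We have $T(t)=t\,\mathbb P(X^2\ge t)+\int_t^\infty\mathbb P(X^2>u)\,du$. So the two tail conditions are equivalent to $T(t)=O(\ln t/t)$ and $T(t)=O(1/t)$, respectively. These say that $\Psi$ and $\Phi$ are bounded.

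The upper bounds in Theorems 4 and 5 give sufficiency. For necessity, fix an integer $R$, take $d$ large, and use the lower bounds. In the adaptive case, $G\le G^{\rm ad}=O(d)$ first gives $T(t)=O(\ln t/t)$. This implies the logarithmic moment that Theorem 5 requires. ∎

## E Related Work

- **Basu Roy Chowdhury and Weiner (2026) [2].** This is the closest work. It introduces $G$ to bound the loss reduction of a one-layer autoencoder. Its $O(d)$ bound comes from showing that the conditional mean is Lipschitz, which uses both bounds on the curvature of the log-density.

- **Wu and Verdú (2012) [13]; Guo and Davies (2013) [7].** Wu and Verdú identify information dimension as the measurement rate needed for near-lossless recovery. Guo and Davies study the distortion of optimal linear encoders. For non-Gaussian laws, their entropy bound allows $G$ to be a constant fraction of $n$ even as $d/n\to0$. Their bound for Gaussian scale mixtures reveals the variances, and gives order $d\log(n/d)$ for the Laplace law. Theorem 1 gives $O(d)$.

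- **Gribonval, Cevher and Davies (2012) [6].** The fourth moment already appears there, in a comparison of least squares with an oracle sparse estimator under a Gaussian random encoder. Our bounds cover every encoder and decoder.

- **Scherlis et al. (2022) [12]; Ivanov et al. (2026) [10]; Cohen et al. (2015) [3].** The first two give the linear capacity budget recalled in Section 2.1. The second part of Lemma 3.1 is a version of the uniform-sampling lemma of Cohen et al.

- **Sparse recovery [1, 8, 9, 11].** Price and Woodruff show that locating spikes with fixed measurements costs a logarithm. Indyk, Price and Woodruff reduce this cost by adaptivity, and Arias-Castro, Candès and Davenport limit the benefit of adaptivity under measurement noise. The screening step in Appendix C.3 follows the idea of distilled sensing of Haupt, Castro and Nowak. These works concern sparse signals or sparse-approximation guarantees, whereas Theorems 4 and 5 give the Bayes-optimal gain for a prescribed feature law.
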